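# A Sharp Metropolis–Hastings Bound for Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a stochastic matrix violates detailed balance by $\delta$ in a weighted $L^1$ norm, the Metropolis–Hastings algorithm produces a reversible matrix at distance $\delta$ from it. We prove that a quantum channel which violates KMS detailed balance for a faithful state by $\delta$, in the corresponding weighted trace norm, is within $\frac{1+\sqrt2}{2}\delta$ of a channel satisfying it exactly. An example on one qubit shows that this constant is best possible. The same constant is sharp for finite-dimensional Lindblad generators, and the bound for channels holds on every von Neumann algebra with a faithful normal state.

## 1. INTRODUCTION

Consider a stochastic matrix $K$ on a finite set, together with a positive probability $\pi$ on that set. The failure of detailed balance is measured by

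$$\delta=\sum_{x,y}\bigl|\pi(x)K(x,y)-\pi(y)K(y,x)\bigr|.$$

The Metropolis–Hastings algorithm lowers the larger of each pair of opposite flows to the smaller and puts the rejected mass on the diagonal. Billera and Diaconis (2001) proved that the result is a closest reversible matrix to $K$ in the $\pi$-weighted $L^1$ metric on off-diagonal entries, at distance $\delta/2$. They also considered the metric $\sum_{x,y}\pi(x)|K(x,y)-K'(x,y)|$, which counts the diagonal. In that metric the Metropolis chain is at distance $\delta$, so the distance from $K$ to the reversible matrices satisfies

$$\tfrac12\delta\le \operatorname{dist}\le\delta. \tag{1.1}$$

Every term in (1.1) makes sense when $\pi$ is replaced by a density matrix $\sigma$ and $K$ by a quantum channel. The flow $\pi(x)K(x,y)$ becomes a positive operator, and its symmetry is the Kubo–Martin–Schwinger (KMS) form of detailed balance. The proof of (1.1) does not carry over. It takes the minimum of two flows, and two positive operators can be arbitrarily close while having no nonzero positive operator below both.

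The classical projection theorem was developed further by Diaconis and Miclo (2009), Choi and Huang (2020) and Choi and Wolfer (2023). Quantum Metropolis sampling goes back to Temme et al. (2011). Efficient samplers with exact KMS detailed balance were found by Chen, Kastoryano and Gilyén (2023) in continuous time and by Gilyén, Chen, Doriguello and Kastoryano (2024) in discrete time; we borrow the rejection operator of the latter paper. Fagnola and Rebolledo (2015) measure quantum irreversibility by comparing forward and backward flows, as we do. To our knowledge, none of these works proves a quantum form of (1.1).

The best general estimate we know of is obtained by symmetrizing the flow and then repairing its marginals with the filter of Datta and Renner (2009) or Winter (2016). That gives a distance $O(\sqrt\delta)$. Square roots are often unavoidable in such problems. For instance, Salzmann, Bergh and Datta (2024) show that the square root is the optimal rate for turning an approximate fixed point into an exact one, when both the state and the channel may move and channels are compared in diamond norm.

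We show that there is no square root loss for KMS detailed balance. Inequality (1.1) holds for all quantum channels once its upper constant is raised from $1$ to

$$\kappa=\frac{1+\sqrt2}{2}=1.2071\ldots,$$

and it fails for every smaller constant.

The constant can already be seen with two states. Let $\sigma=\operatorname{diag}(p,q)$ with $p=\frac12+\varepsilon$ and $q=\frac12-\varepsilon$, and let $K$ be the NOT gate. On the span of the two transitions $1\to2$ and $2\to1$, the flow, its reversal and the best accepted flow are

$$\begin{pmatrix}p&\sqrt{pq}\\ \sqrt{pq}&q\end{pmatrix},\qquad \begin{pmatrix}q&\sqrt{pq}\\ \sqrt{pq}&p\end{pmatrix},\qquad \begin{pmatrix}q&q\\ q&q\end{pmatrix}.$$

Here $\delta=4\varepsilon$. The classical flip has the same diagonal entries and zeros off the diagonal. It pays $2\varepsilon$ to lower $p$ to $q$ and another $2\varepsilon$ for the rejected mass. For the quantum flip, positivity forces the off-diagonal entries down too, and the first payment grows to about $2\sqrt2\,\varepsilon$. The main theorem says that nothing worse happens in any dimension.

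Section 2 states and proves this theorem. Section 3 writes the correction in accept–reject form and shows that the accepted part cannot depend linearly on the proposal, even for symmetric proposals. Sections 4 and 5 treat continuous time and general algebras. The results concern distances, and we do not claim an efficient quantum circuit for the correction.

## 2. THE DISTANCE TO REVERSIBILITY

Fix an $n\times n$ positive definite matrix $\sigma$ of trace one. Let $\mathcal H$ be the space of complex $n\times n$ matrices, with inner product $\langle a,b\rangle=\operatorname{tr}a^*b$, norm $|a|$ and orthonormal basis of matrix units $e_{jk}$. For $a\in\mathcal H$, write $[a]=|a\rangle\langle a|$ for the operator $c\mapsto\langle a,c\rangle a$ on $\mathcal H$. The trace norm is $\|\cdot\|_1$.

The *flow* of a completely positive map $K(\rho)=\sum_iA_i\rho A_i^*$ is

$$Q_K=\sum_i\,[A_i\sigma^{1/2}].$$

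This is a weighted Choi matrix. The assignment $K\mapsto Q_K$ extends to a linear bijection from linear maps of matrices to operators on $\mathcal H$, under which completely positive maps correspond to positive semidefinite operators (see Watrous, 2018, Chapter 2).

An operator $Q$ on $\mathcal H$ has two *marginals* $\partial_0Q$ and $\partial_1Q$. If it is Hermitian, it also has a *reversal* $\overline Q$. These are determined by linearity from

$$\partial_0[a]=a^*a,\qquad \partial_1[a]=aa^*,\qquad \overline{[a]}=[a^*].$$

Reversal is conjugation by the antiunitary involution $a\mapsto a^*$. It therefore preserves positivity and the trace norm, and it exchanges the marginals. Writing $K^*$ for the adjoint of $K$, we have

$$\partial_0Q_K=\sigma^{1/2}K^*(I)\sigma^{1/2},\qquad \partial_1Q_K=K(\sigma).$$

Thus *channels* (completely positive, trace-preserving maps) correspond exactly to operators $Q\ge0$ with $\partial_0Q=\sigma$.

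Call $K$ *reversible* if $Q_K=\overline{Q_K}$. Equivalently,

$$K(\sigma^{1/2}x\sigma^{1/2})=\sigma^{1/2}K^*(x)\sigma^{1/2}\quad\text{for all }x,$$

which is KMS detailed balance. Let $R(\sigma)$ be the compact convex set of reversible channels. Each of them fixes $\sigma$. Define

$$d(K,K')=\|Q_K-Q_{K'}\|_1,\qquad \delta(K)=\|Q_K-\overline{Q_K}\|_1. \tag{2.1}$$

**THEOREM 1.** *For every $n$, every positive definite density matrix $\sigma$ and every channel $K$,*

$$\tfrac12\,\delta(K)\le d\bigl(K,R(\sigma)\bigr)\le\frac{1+\sqrt2}{2}\,\delta(K). \tag{2.2}$$

*Neither constant can be improved, even for $n=2$.*

**REMARK 2.1.** For $\sigma=\operatorname{diag}(\pi)$, a stochastic matrix gives a channel with Kraus operators $K(x,y)^{1/2}e_{yx}$. Its flow is diagonal, with entries $\pi(x)K(x,y)$, and (2.1) reduces to the quantities in (1.1). We count the diagonal because the notion of an off-diagonal transition depends on a choice of basis.

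**REMARK 2.2.** The metric $d$ controls the dynamics from a warm start. A state $\rho\le C\sigma$ has the form $\sigma^{1/2}x\sigma^{1/2}$ with $\|x\|\le C$. The number $\operatorname{tr}(yK(\rho))$ is the pairing of $Q_K$ with the operator $c\mapsto ycx$, so $\|K(\rho)-M(\rho)\|_1\le C\,d(K,M)$. A reversible channel $M$ preserves the condition $\rho\le C\sigma$. For a closest such $M$, telescoping gives

$$\|K^t(\rho)-M^t(\rho)\|_1\le\kappa\,C\,t\,\delta(K).$$

So $K$ follows a reversible channel for a number of steps of order $1/(C\delta)$.

**REMARK 2.3.** The analogous linear bound for stationarity is false. Take $\sigma=\operatorname{diag}(\alpha^2,\varepsilon,\varepsilon^2)$ with $\alpha=(1-\varepsilon-\varepsilon^2)^{1/2}$, and let $K$ be conjugation by the permutation matrix exchanging the last two basis vectors. Then $\|K(\sigma)-\sigma\|_1\le2\varepsilon$ and $\langle e_{11},Q_Ke_{32}\rangle=\alpha\sqrt\varepsilon$. A channel $N$ fixing $\sigma$ has $\langle e_{32},Q_Ne_{32}\rangle\le\varepsilon^2$, and hence $|\langle e_{11},Q_Ne_{32}\rangle|\le\varepsilon$. It follows that $d(K,N)\ge\alpha\sqrt\varepsilon-\varepsilon$. A proof of (2.2) must therefore use more than the closeness of the marginals.

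**REMARK 2.4.** The choice of KMS detailed balance also matters. The stronger GNS condition asks that $\operatorname{tr}(\sigma xK^*(y))=\operatorname{tr}(\sigma K^*(x)y)$ for all $x,y$. The NOT gate of Section 1 satisfies it up to an error $4\varepsilon\|x\|\|y\|$. A channel $N$ satisfying it exactly commutes with $\rho\mapsto\sigma\rho\sigma^{-1}$ (Alicki, 1976; Carlen and Maas, 2017). For $\varepsilon>0$ this makes $N(e_{12})$ a multiple of $e_{12}$, so that $\langle e_{21},Q_Ne_{12}\rangle=0$. Hence $d(K,N)\ge2\sqrt{pq}$, which tends to $1$ as $\varepsilon\to0$.

The upper bound in Theorem 1 rests on three lemmas. The first splits two flows into matched pairs of vectors, with no loss in trace norm.

**LEMMA 2.1.** *For positive semidefinite operators $Q,Q'$ on $\mathcal H$, there are finitely many vectors $a_i,b_i$ with $\operatorname{Re}\langle a_i,b_i\rangle\ge0$ and*

$$Q=\sum_i[a_i],\qquad Q'=\sum_i[b_i],\qquad \sum_i|a_i-b_i|\,|a_i+b_i|\le\|Q-Q'\|_1.$$

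PROOF. We use a theorem of Fuchs and Caves (1995); see also Watrous (2018, Section 3.2). For positive semidefinite operators $\alpha,\beta$ on a finite-dimensional space, there are finitely many $\mu_i\ge0$ with $\sum_i\mu_i=I$ and

$$\sum_i\bigl(\operatorname{tr}(\mu_i\alpha)\operatorname{tr}(\mu_i\beta)\bigr)^{1/2}=\|\alpha^{1/2}\beta^{1/2}\|_1.$$

By Cauchy–Schwarz, splitting the $\mu_i$ into rank-one pieces does not increase the left side.

Define maps from $\mathcal H\oplus\mathcal H$ to $\mathcal H$ by $S=(Q^{1/2},\,Q'^{1/2})$ and $E=(Q^{1/2},\,-Q'^{1/2})$, and take $\alpha=S^*S$, $\beta=E^*E$. Polar decomposition gives

$$\|\alpha^{1/2}\beta^{1/2}\|_1=\|SE^*\|_1=\|Q-Q'\|_1.$$

We obtain vectors $u_i$ with $\sum_i|u_i\rangle\langle u_i|=I$ and $\sum_i|Su_i|\,|Eu_i|\le\|Q-Q'\|_1$. Put $a_i=\frac12(S+E)u_i$ and $b_i=\frac12(S-E)u_i$. The three displayed relations of the lemma follow. They are unaffected if $b_i$ is replaced by $-b_i$, so the sign condition can be arranged. □

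Pairings of pure states also underlie the transport distances of Beatty and Stilck França (2024). There the two members of a pair carry equal weight, whereas here $|a_i|$ and $|b_i|$ may differ.

Next we need a substitute for the minimum of two numbers. For $a,b\in\mathcal H$, the set

$$\mathcal Z(a,b)=\{z:\ z^*z\le a^*a,\ \ zz^*\le bb^*\}$$

is closed and convex and contains $0$. Let $a\wedge b$ be its nearest point to $\frac12(a+b)$.

**LEMMA 2.2.** *For all $a,b\in\mathcal H$, we have $\bigl|a\wedge b-\frac12(a+b)\bigr|\le\frac12|a-b|$.*

PROOF. Put $s=\frac12(a+b)$ and $\eta=\frac12(a-b)$. We must show that $\mathcal Z(a,b)$ meets the closed ball $\mathcal D$ with center $s$ and radius $|\eta|$.

For positive definite matrices $x,y$, define operators on $\mathcal H$ by $\Lambda c=cx$ and $\Gamma c=yc$. They are positive definite and they commute. Set

$$\begin{aligned}f(z;x,y)&=\langle z,(\Lambda+\Gamma)z\rangle-\langle a,\Lambda a\rangle-\langle b,\Gamma b\rangle\\&=\operatorname{tr}x(z^*z-a^*a)+\operatorname{tr}y(zz^*-bb^*).\end{aligned}$$

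Consider the weighted average

$$z_0=(\Lambda+\Gamma)^{-1}(\Lambda a+\Gamma b)=s+(\Lambda+\Gamma)^{-1}(\Lambda-\Gamma)\eta.$$

Because $\Lambda$ and $\Gamma$ commute, $(\Lambda+\Gamma)^{-1}(\Lambda-\Gamma)$ is a contraction. Thus $z_0\in\mathcal D$. Expanding the right side below shows that

$$f(z_0;x,y)=-\langle a-z_0,\Lambda(a-z_0)\rangle-\langle b-z_0,\Gamma(b-z_0)\rangle\le0.$$

Hence $\sup_{x,y}\min_{z\in\mathcal D}f\le0$.

The function $f$ is convex and continuous in $z$ on the compact convex set $\mathcal D$, and it is linear in $(x,y)$. By the minimax theorem (Sion, 1958), a single $z\in\mathcal D$ satisfies $f(z;x,y)\le0$ for all $x,y$. Letting $y\to0$ gives $z^*z\le a^*a$, and letting $x\to0$ gives $zz^*\le bb^*$. □

**LEMMA 2.3.** *Suppose $\operatorname{Re}\langle a,b\rangle\ge0$. With $z=a\wedge b$ and $D=|a-b|\,|a+b|$,*

$$|a|^2+|b|^2-2|z|^2\le D, \tag{2.3}$$

$$\|[z]-[a]\|_1+\|[z]-[b]\|_1\le\sqrt2\,D. \tag{2.4}$$

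PROOF. Keep $s$ and $\eta$ as above and put $r=|z-s|$. Then $D=4|s||\eta|$, and Lemma 2.2 and the hypothesis give $r\le|\eta|\le|s|$. Since $|a|^2+|b|^2=2|s|^2+2|\eta|^2$ and $|z|\ge|s|-|\eta|\ge0$, we get (2.3).

The point $z$ is the projection of $s$ onto a convex set containing $0$, so $\operatorname{Re}\langle s-z,z\rangle\ge0$. This gives $|z|^2\le|s|^2-r^2$, and therefore

$$|z+s|^2=2|z|^2+2|s|^2-r^2\le4|s|^2-3r^2.$$

For any vectors $u,v$, the identity $2([u]-[v])=|u-v\rangle\langle u+v|+|u+v\rangle\langle u-v|$ yields

$$\|[u]-[v]\|_1\le|u-v|\,|u+v|. \tag{2.5}$$

By (2.5), Cauchy–Schwarz and the parallelogram law, the square of the left side of (2.4) is at most

$$\bigl(|z-a|^2+|z-b|^2\bigr)\bigl(|z+a|^2+|z+b|^2\bigr)\le4\bigl(r^2+|\eta|^2\bigr)\bigl(4|s|^2+|\eta|^2-3r^2\bigr).$$

If $3r^2\ge|\eta|^2$, the right side is at most $4\cdot2|\eta|^2\cdot4|s|^2$. Otherwise it is at most $4\cdot\frac43|\eta|^2\cdot5|s|^2$. In both cases it is at most $32|s|^2|\eta|^2=2D^2$. □

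The last lemma gives the matching lower bound. We state it in a form that will also serve in Section 4. For $0<\varepsilon<\frac12$, let $p=\frac12+\varepsilon$, $q=\frac12-\varepsilon$ and

$$v=\sqrt p\,e_{21}+\sqrt q\,e_{12},\qquad g(\varepsilon)=2\varepsilon+2\sqrt{\varepsilon^2+(\sqrt{pq}-q)^2}.$$

Unit vectors satisfy $\|[a]-[b]\|_1=2(1-|\langle a,b\rangle|^2)^{1/2}$, and $\sqrt{pq}-q=\varepsilon+O(\varepsilon^2)$. Hence

$$\|[v]-[v^*]\|_1=4\varepsilon,\qquad \lim_{\varepsilon\to0}\frac{g(\varepsilon)}{4\varepsilon}=\kappa. \tag{2.6}$$

**LEMMA 2.4.** *Let $n\ge2$, and let $Y=\overline Y$ be a Hermitian operator on $\mathcal H$ whose compression to $\operatorname{span}\{e_{jk}:k\le2\}$ is positive semidefinite. If $(\partial_0Y)_{11}=p$ and $(\partial_0Y)_{22}=q$, then $\|Y-[v]\|_1\ge g(\varepsilon)$.*

PROOF. Put $y_{jk}=\langle e_{jk},Ye_{jk}\rangle$. These numbers are nonnegative for $k\le2$, with $\sum_jy_{j1}=p$ and $\sum_jy_{j2}=q$. By symmetry, $y_{21}$ and $y_{12}$ have a common value $t$, and $t\le q$. By positivity, $c=\langle e_{21},Ye_{12}\rangle$ has $|c|\le t$.

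Pinch $[v]-Y$ to the block spanned by $e_{21},e_{12}$ and to the remaining diagonal entries. This cannot increase the trace norm. The remaining diagonal entries contribute at least $1-2t\ge2\varepsilon$. The block is

$$\begin{pmatrix}p-t&\sqrt{pq}-c\\ \sqrt{pq}-\bar c&q-t\end{pmatrix}.$$

Its trace norm is at least the difference of its eigenvalues, which is $2(\varepsilon^2+|\sqrt{pq}-c|^2)^{1/2}$. Finally, $|\sqrt{pq}-c|\ge\sqrt{pq}-q\ge0$. □

PROOF OF THEOREM 1. Write $Q=Q_K$ and $\delta=\delta(K)$. For $N\in R(\sigma)$,

$$\delta\le\|Q-Q_N\|_1+\|Q_N-\overline Q\|_1=2\,d(K,N).$$

If $K(\sigma)=\sigma$, then $\frac12(Q+\overline Q)$ is the flow of a reversible channel attaining equality. Conjugation by $\operatorname{diag}(1,i)$ with $\sigma=I/2$ is such a case, and it has $\delta>0$. This settles the left side of (2.2).

For the right side, apply Lemma 2.1 to $Q$ and $\overline Q$, and put

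$$z_i=a_i\wedge b_i,\qquad Z=\sum_i[z_i].$$

The definition of $\mathcal Z(a_i,b_i)$ gives $\partial_0Z\le\partial_0Q=\sigma$ and $\partial_1Z\le\partial_1\overline Q=\sigma$. Summing (2.3) and (2.4) over $i$ gives

$$1-\operatorname{tr}Z\le\delta/2,\qquad \|Z-Q\|_1+\|Z-\overline Q\|_1\le\sqrt2\,\delta.$$

Let $T$ be the completely positive map with flow $\frac12(Z+\overline Z)$, and let $\tau=\sigma-\partial_0Q_T$. Then

$$\tau\ge0,\qquad \operatorname{tr}\tau\le\delta/2,\qquad d(K,T)\le\delta/\sqrt2. \tag{2.7}$$

The operator $Q_T+[\tau^{1/2}]$ is positive, equals its reversal and has marginal $\sigma$. It is therefore the flow of some $M\in R(\sigma)$, and

$$d(K,M)\le\delta/\sqrt2+\delta/2=\kappa\,\delta.$$

For sharpness, take $\sigma=\operatorname{diag}(p,q)$ and let $K$ be conjugation by $e_{12}+e_{21}$. Then $Q_K=[v]$ and $\delta(K)=4\varepsilon$. Lemma 2.4 applies to the flow of every reversible channel, so $d(K,R(\sigma))\ge g(\varepsilon)$. Now let $\varepsilon\to0$ and use (2.6). □

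## 3. DEVELOPING THE ACCEPTANCE RULE

The classical algorithm multiplies each transition probability by an acceptance probability. The literal quantum translation would look for a reversible completely positive $T$ such that $K-T$ is completely positive. For the NOT gate this requires $0\le Q_T\le[v]$, so $Q_T$ is a multiple of $[v]$. Reversibility then forces $T=0$. Every proposal is rejected, however small $\delta$ may be.

The construction of Section 2 uses contractions in place of acceptance probabilities. Since $Q_K=\sum_i[a_i]=\sum_i[b_i^*]$, the matrices

$$2^{-1/2}a_i\sigma^{-1/2},\qquad 2^{-1/2}b_i^*\sigma^{-1/2}$$

together form a Kraus representation of $K$. The corresponding Kraus operators of $T$ are $2^{-1/2}z_i\sigma^{-1/2}$ and $2^{-1/2}z_i^*\sigma^{-1/2}$. The inequality $z_i^*z_i\le a_i^*a_i$ says that $z_i$ is a contraction times $a_i$. Likewise, $z_iz_i^*\le b_ib_i^*$ says that $z_i^*$ is a contraction times $b_i^*$. Taking $B=\tau^{1/2}\sigma^{-1/2}$ and using (2.7), we have proved the following.

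**PROPOSITION 3.1.** *In the setting of Theorem 1, there are Kraus operators $A_j$ for $K$, contractions $F_j$ and a matrix $B$ such that*

$$T(\rho)=\sum_jF_jA_j\,\rho\,A_j^*F_j^*$$

*is reversible and $M(\rho)=T(\rho)+B\rho B^*$ is a reversible channel. Moreover,*

$$d(K,T)\le\delta(K)/\sqrt2,\qquad \operatorname{tr}(B\sigma B^*)\le\delta(K)/2.$$

**REMARK 3.1.** The matrix $B$ is the rejection operator of Gilyén et al. (2024, Theorem 1). What is new is the choice of $T$. The bound $\delta/2$ on the stationary rejection probability is exactly the classical rejection probability.

**REMARK 3.2.** For a stochastic matrix, the pairs

$$a=\bigl(\pi(x)K(x,y)\bigr)^{1/2}e_{yx},\qquad b=\bigl(\pi(y)K(y,x)\bigr)^{1/2}e_{yx}$$

satisfy Lemma 2.1, and $a\wedge b$ is the smaller of the two. With this pairing, $M$ acts on diagonal density matrices as the Metropolis–Hastings chain.

On symmetric stochastic matrices the classical Metropolis map is affine. The framework of Gilyén et al. (2024) keeps this feature: the accepted part is a linear function of the self-adjoint proposal. No rule of that kind can satisfy a bound like Proposition 3.1 uniformly in $\sigma$.

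**PROPOSITION 3.2.** *Let $n=2$ and $\sigma=\operatorname{diag}(p,q)$ with $p>q>0$. Let $K\mapsto T_K$ be an affine map from the channels with $K=K^*$ to the reversible, completely positive, trace-nonincreasing maps. If $d(K,T_K)\le C\,\delta(K)$ for all such $K$, then*

$$C\ge\frac1{\sqrt2\,(\sqrt p-\sqrt q)}.$$

PROOF. Put $\gamma=\sqrt p-\sqrt q$, and let $K_\theta$ be conjugation by

$$U_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$

This channel is self-adjoint, and its flow is $[a_\theta]$ with $a_\theta=U_\theta\sigma^{1/2}$. We have $\langle a_\theta^*,a_\theta\rangle=1-\gamma^2\sin^2\theta$ and $\langle a_0,a_\theta\rangle=\cos\theta$. Thus

$$\delta(K_\theta)\le2\sqrt2\,\gamma|\theta|,\qquad d(K_\theta,K_0)=2|\sin\theta|. \tag{3.1}$$

Let $Y_\theta$ be the flow of $T_{K_\theta}$. It is smooth in $\theta$ because the rule is affine, and $Y_0=[a_0]$ because $\delta(K_0)=0$. Let $\dot Y$ be its derivative at $0$. Since $Y_\theta\ge0$ for both signs of $\theta$, the compression of $\dot Y$ to $a_0^\perp$ vanishes. Hence

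$$\dot Y=|w\rangle\langle a_0|+|a_0\rangle\langle w|,\qquad w=\dot Ya_0-\tfrac12\langle a_0,\dot Ya_0\rangle a_0.$$

The operator $\dot Y$ equals its reversal and $a_0=a_0^*$, so $w=w^*$.

Also $\partial_0Y_\theta\le\sigma$, with equality at $\theta=0$. Therefore $0=\partial_0\dot Y=a_0w+wa_0$. As $a_0=\operatorname{diag}(\sqrt p,-\sqrt q)$ and $\gamma\ne0$, this forces $w=0$. It follows that $d(K_\theta,T_{K_\theta})=2|\theta|+o(\theta)$, and comparison with (3.1) gives the claim. □

The restriction persists if a nonlinear rejection term is added to an affine accepted part. Indeed, $d(K,T_K)$ is at most the distance from $K$ to the completed channel plus the stationary rejection probability. These two quantities cannot both be $O(\delta)$ uniformly in $\sigma$.

## 4. CONTINUOUS TIME

A (Lindblad) *generator* is a linear map $L$ on matrices such that $e^{tL}$ is a channel for all $t\ge0$. Reversibility and the quantities (2.1) are defined through $Q_L$ as before. Since

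$$Q_{e^{tL}}=[\sigma^{1/2}]+tQ_L+O(t^2), \tag{4.1}$$

every generator has $\partial_0Q_L=0$, and the compression of $Q_L$ to the orthogonal complement of $\sigma^{1/2}$ is positive semidefinite. A square root bound for channels gives no information as $t\to0$. The linear bound passes to the limit.

**THEOREM 2.** *For every positive definite $n\times n$ density matrix $\sigma$ and every generator $L$, there is a reversible generator $L'$ with $d(L,L')\le\kappa\,\delta(L)$. The constant cannot be lowered, even for $n=3$.*

PROOF. By (4.1), $\delta(e^{tL})=t\delta(L)+O(t^2)$. Let $M_t$ be a reversible channel closest to $e^{tL}$. Then $L_t=(M_t-\mathrm{id})/t$ is a reversible generator, and Theorem 1 gives $d(L,L_t)\le\kappa\delta(L)+O(t)$. The reversible generators form a closed set, so any limit point of $L_t$ as $t\to0$ serves as $L'$.

Suppose that a constant $C$ works for $n=3$. Fix $\varepsilon,p,q,v$ as in Lemma 2.4. For $0<\lambda<1$, take

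$$\sigma=\operatorname{diag}(\lambda p,\lambda q,1-\lambda),\qquad L(\rho)=A\rho A-\tfrac12(A^2\rho+\rho A^2),$$

where $A=e_{12}+e_{21}$. With $w=A^2\sigma^{1/2}$, which is Hermitian,

$$Q_L=\lambda[v]-\tfrac12\bigl(|w\rangle\langle\sigma^{1/2}|+|\sigma^{1/2}\rangle\langle w|\bigr).$$

The second term equals its reversal and has zero compression to $(\sigma^{1/2})^\perp$. In particular, $\delta(L)=4\varepsilon\lambda$.

Choose a reversible generator with flow $Q_L+\lambda W_\lambda$, where $\|W_\lambda\|_1\le4\varepsilon C$. Then $Y_\lambda=[v]+W_\lambda$ equals its reversal, has positive semidefinite compression to $(\sigma^{1/2})^\perp$, and satisfies $\partial_0Y_\lambda=\operatorname{diag}(p,q,0)$. As $\lambda\to0$ we have $\sigma^{1/2}\to e_{33}$, so any limit point of $Y_\lambda$ satisfies the hypotheses of Lemma 2.4. Hence $4\varepsilon C\ge g(\varepsilon)$, and (2.6) gives $C\ge\kappa$. □

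## 5. MORE GENERAL ALGEBRAS

The proof of Lemma 2.2 uses only that the two marginals belong to commuting algebras. This leads to a statement about arbitrary bipartite states. Norms of functionals below are dual norms.

**THEOREM 3.** *Let $\mathcal A,\mathcal B$ be unital $C^*$-algebras, and let $\omega,\omega'$ be states on $\mathcal A\otimes_{\max}\mathcal B$. There is a state $\nu$ which agrees with $\omega$ on $\mathcal A$, agrees with $\omega'$ on $\mathcal B$, and satisfies*

$$\|\nu-\omega\|+\|\nu-\omega'\|\le(1+\sqrt2)\,\|\omega-\omega'\|.$$

PROOF. Let $\Pi$ be the direct sum of the GNS representations of $\omega$ and $\omega'$, and let $a,b$ be the two cyclic vectors, each in its own summand. For a vector $z$, let $[z]$ now denote the functional $c\mapsto\langle z,\Pi(c)z\rangle$.

In place of the Fuchs–Caves theorem we use Alberti's formula (Alberti, 1983; see also Alberti and Uhlmann, 2000). For a von Neumann algebra $\mathcal E$ on a Hilbert space and vectors $s,\eta$,

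$$\inf_G\,\langle s,Gs\rangle\langle\eta,G^{-1}\eta\rangle=\sup\bigl\{|\langle s,c\eta\rangle|^2:\ c\in\mathcal E',\ \|c\|\le1\bigr\},$$

where $G$ runs over the positive invertible elements of $\mathcal E$.

Take $\mathcal E$ to be the commutant of the image of $\Pi$, with $s=a+b$ and $\eta=a-b$. Since $\langle s,\Pi(c)\eta\rangle=\omega(c)-\omega'(c)$, Kaplansky's density theorem identifies the right side with $\|\omega-\omega'\|^2$. Fix $D>\|\omega-\omega'\|$ and choose $G$ for which the product on the left is less than $D^2$. By norm approximation we may assume that $G$ has finite spectrum, with spectral projections $P_i$.

Put $a_i=P_ia$ and $b_i=\pm P_ib$, with signs chosen so that $\operatorname{Re}\langle a_i,b_i\rangle\ge0$. The $P_i$ commute with the image of $\Pi$, so $\omega=\sum_i[a_i]$ and $\omega'=\sum_i[b_i]$. By Cauchy–Schwarz,

$$\sum_i|a_i-b_i|\,|a_i+b_i|=\sum_i|P_is|\,|P_i\eta|\le\bigl(\langle s,Gs\rangle\langle\eta,G^{-1}\eta\rangle\bigr)^{1/2}\le D.$$

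Let $z_i$ be the nearest point to $\frac12(a_i+b_i)$ in the closed convex set

$$\{z:\ [z]\le[a_i]\text{ on }\mathcal A,\ \ [z]\le[b_i]\text{ on }\mathcal B\}.$$

The proof of Lemma 2.2 applies with $\Lambda=\Pi(x\otimes1)$ and $\Gamma=\Pi(1\otimes y)$, for positive invertible $x\in\mathcal A$ and $y\in\mathcal B$. The minimax step remains valid because the ball is weakly compact and $f$ is weakly lower semicontinuous in $z$. Lemma 2.3 uses only Hilbert space geometry and (2.5), which also holds for vector functionals.

Consequently $\zeta=\sum_i[z_i]$ satisfies

$$m:=1-\zeta(1)\le D/2,\qquad \|\zeta-\omega\|+\|\zeta-\omega'\|\le\sqrt2\,D.$$

The deficits $\alpha=(\omega-\zeta)|_{\mathcal A}$ and $\beta=(\omega'-\zeta)|_{\mathcal B}$ are positive functionals of mass $m$. Put $\nu_D=\zeta+m^{-1}\alpha\otimes\beta$, omitting the last term if $m=0$. This state has the required marginals, and its two distances sum to at most $(1+\sqrt2)D$. Take a weak-$*$ limit point as $D$ decreases to $\|\omega-\omega'\|$. The marginals are preserved and the norm is weak-$*$ lower semicontinuous, so the limit is the desired $\nu$. □

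Now let $\mathcal M$ be a von Neumann algebra with a faithful normal state $\varphi$, acting on its GNS space with cyclic vector $\Omega$ and modular conjugation $J$. A channel, in the Heisenberg picture, is a normal unital completely positive map $\Phi:\mathcal M\to\mathcal M$. Its flow is the state

$$Q_\Phi(x\otimes y^{\rm op})=\langle\Omega,\Phi(x)Jy^*J\,\Omega\rangle$$

on $\mathcal M\otimes_{\max}\mathcal M^{\rm op}$. Reversal is defined by $\overline Q(x\otimes y^{\rm op})=Q(y\otimes x^{\rm op})$. It is induced by a $*$-antiautomorphism, so it preserves states and norms. Define reversibility, $d$ and $\delta$ as in Section 2, using the dual norm. For matrices these agree with the earlier notions, with $\Phi=K^*$.

**COROLLARY 5.1.** *The inequalities (2.2) hold for channels on every von Neumann algebra with a faithful normal state.*

PROOF. The lower bound is again the triangle inequality. For the upper bound, note that $Q_\Phi$ restricts to $\varphi$ on $\mathcal M^{\rm op}$ and that $\overline{Q_\Phi}$ restricts to $\varphi$ on $\mathcal M$. Theorem 3, applied to this pair, gives a state $\nu$ with both marginals $\varphi$. The state $\mu=\frac12(\nu+\overline\nu)$ has the same marginals, equals its reversal and satisfies $\|\mu-Q_\Phi\|\le\kappa\,\delta(\Phi)$.

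It remains to see that $\mu$ is a flow, which is a standard argument. Identify $\mathcal M^{\rm op}$ with $\mathcal M'$ through $y^{\rm op}\mapsto Jy^*J$, and let $(\Pi,\xi)$ be the GNS representation of $\mu$. The map $y'\Omega\mapsto\Pi(1\otimes y')\xi$ extends to an isometry $V$ that intertwines the two actions of $\mathcal M'$. Hence $\Psi(x)=V^*\Pi(x\otimes1)V$ commutes with $\mathcal M'$ and so lies in $\mathcal M$. The map $\Psi$ is unital and completely positive, and $Q_\Psi=\mu$. It is normal because $\varphi\circ\Psi=\varphi$ and $\varphi$ is faithful and normal. □

The constant $1+\sqrt2$ in Theorem 3 is best possible already for two qubits. A smaller one would, by the symmetrization just used, contradict the sharpness in Theorem 1.
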